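# A short analysis of *k*-connected subgraphs with β-metric costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the *k*-Connected Subgraph problem on complete graphs whose costs satisfy $c(xz)\le\beta[c(xy)+c(yz)]$. David and Nutov showed that it admits ratio $1+\frac{2\lambda}{k}-\frac{1}{2k-1}$, with $\lambda=\frac{\beta}{1-\beta}$ for undirected graphs and $\frac12\le\beta<1$, and with $\lambda=\frac{2\beta^3}{1-3\beta^2}$ for directed graphs and $\frac12\le\beta<\frac1{\sqrt3}$. Their proof rests on Mader's two theorems on cycles of critical edges. We replace both theorems by one short counting argument, which uses only Menger's theorem. For directed graphs the proof also gives the better constant $\lambda=\frac{\beta^2}{1-\beta-\beta^2}$, in the wider range $\frac12\le\beta<\frac{\sqrt5-1}{2}$.

## 1 Introduction

### 1.1 The problem considered

A simple directed or undirected graph is *$k$-connected* if it has $k$ internally disjoint paths from each node to each other node. This note concerns the following problem.

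> ***k*-Connected Subgraph (*k*-CS)**
>
> *Instance:* A complete directed or undirected graph $G=(V,E)$ on $n$ nodes, costs $c(e)\ge0$ on its edges, and an integer $1\le k\le n-1$.
>
> *Objective:* Find a cheapest $k$-connected spanning subgraph of $G$.

For $\frac12\le\beta<1$, the costs are *β-metric* if $c(xz)\le\beta[c(xy)+c(yz)]$ for all distinct nodes $x,y,z$.

### 1.2 Previous work and our results

Cheriyan and Thurimella [5] introduced a two-step algorithm for the minimum-size version of *k*-CS. It computes an optimal edge set in which all degrees are at least $k-1$, and then adds an inclusion-minimal set of edges that makes the graph $k$-connected. David and Nutov [6, Theorem 1] analyzed this algorithm for β-metric costs. Nutov [10] later refined the bound on the first step by polyhedral methods, and kept the bound of [6] on the second. His undirected ratio is at least as good as ours for $k\ge2$. Table 1 lists these results. For arbitrary costs, Belgi and Nutov [2] recently obtained ratio 12 for directed graphs and 23 for undirected graphs.

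| Graph | Ratio | Range | Source |
|---|---|---|---|
| undirected | $1+\frac{2\beta}{k(1-\beta)}-\frac1{2k-1}$ | $\frac12\le\beta<1$ | [6], reproved here |
| undirected | $1+\frac{2\beta}{k(1-\beta)}-\frac1k+\frac1{kn}$ | $\frac12\le\beta<1$ | [10] |
| directed | $1+\frac{4\beta^3}{k(1-3\beta^2)}-\frac1{2k-1}$ | $\frac12\le\beta<\frac1{\sqrt3}$ | [6] |
| directed | $1+\frac{2\beta^2}{k(1-\beta-\beta^2)}-\frac1{2k-1}$ | $\frac12\le\beta<\frac{\sqrt5-1}2$ | this note |

*Table 1: Ratios of the Cheriyan–Thurimella algorithm for β-metric costs.*

We give a short proof of the following statement.

**Theorem 1** *k-CS with β-metric costs has a polynomial-time algorithm with approximation ratio*
$$1+\frac{2\lambda}{k}-\frac1{2k-1}\;\le\;1+\frac1k\Big(2\lambda-\frac12\Big),$$
*where:*

- $\lambda=\frac{\beta}{1-\beta}$ *for undirected graphs and* $\frac12\le\beta<1$;
- $\lambda=\frac{\beta^2}{1-\beta-\beta^2}$ *for directed graphs and* $\frac12\le\beta<\frac{\sqrt5-1}{2}$.

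This contains Theorem 1 of [6] in full. The undirected ratios coincide, and for $\frac12\le\beta<\frac1{\sqrt3}$ we have
$$\frac{2\beta^3}{1-3\beta^2}-\frac{\beta^2}{1-\beta-\beta^2}=\frac{\beta^2(2\beta-1)(1-\beta^2)}{(1-3\beta^2)(1-\beta-\beta^2)}\ge0 .$$
The results of [6] on other connectivity requirements are not treated here.

The difficulty lies in bounding the edges added in the second step. The analyses in [5, 6, 10] use Mader's theorems for graphs [8] and for digraphs [9] to show that these edges form a forest, or a forest in an auxiliary bipartite graph. In the undirected case, [6] then orients the forest in order to pay for it. Our Lemma 4 bounds the cost directly, for both kinds of graph at once. Each added edge pays its cost once for every node on the two sides of its cut, and a single fan of paths shows that no payment is collected twice. The argument needs no uncrossing, forest or orientation.

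The closest earlier arguments are the following.

- The disjointness of cut sides that appears in Lemma 4 is known from Mader [9, Lemma 0(b)]; see also [12]. He [7, Lemmas 3.2–3.5] recently gave a short proof of the directed forest theorem, which obtains disjointness by uncrossing and then considers a smallest side along a cycle. We have not seen the fan proof of disjointness, or the weighted count, elsewhere.
- Lemma 3 is from [6]. We recast its greedy proof as a coloring.
- The comparisons of individual edge costs in Lemma 5 are due to Böckenhauer et al. [3] and to Chandran and Ram [4]. In particular, [4] observed that the ratio of the extreme costs can exceed $\frac{\beta^2}{1-\beta-\beta^2}$ only when the two extreme edges are unique and reverse to each other.

Everything we need from these works is proved below. The algorithm uses weighted $b$-matching and maximum flow as subroutines. The analysis uses only the following textbook forms of Menger's theorem (see [1, 11]).

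**Theorem 2 (Menger)** *Let $H$ be a simple directed or undirected graph on at least $k+1$ nodes.*

(i) *$H$ fails to be $k$-connected if and only if its nodes can be partitioned into $A,S,B$ so that $A,B\ne\emptyset$, $|S|\le k-1$, and no edge goes from $A$ to $B$.*

(ii) *If $H$ is $k$-connected, $U$ is a set of $k$ nodes, and $z\notin U$ is a node, then $H$ has a* fan *from $U$ to $z$: a set of $k$ paths to $z$, one starting at each node of $U$, that pairwise share only $z$.*

### 1.3 Notation

If $G$ is undirected, the *star* at a node $v$ is the set of all edges of $G$ incident to $v$. If $G$ is directed, there are two stars at $v$: the edges leaving $v$ and the edges entering $v$. In both cases every edge lies in exactly two stars, one at each of its ends.

Let $\mu(D)$ be the largest cost of an edge in the star $D$, and let $W=\sum_D\mu(D)$, where the sum is over all stars. We write $\mathsf{opt}$ for the optimal cost.

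## 2 Proof of Theorem 1

**Definition 2.1** *An* $\ell$-cover *is an edge set that contains at least $\ell$ edges of every star.*

The algorithm of [5] is as follows.

1. Compute a cheapest $(k-1)$-cover $F$.
2. Compute an inclusion-minimal $I\subseteq E\setminus F$ such that $(V,F\cup I)$ is $k$-connected, and return this graph.

The complement of $F$ is a costliest set with at most $n-k$ edges in each star. So Step 1 is a weighted simple $b$-matching problem in the graph whose nodes are the stars, and it is solvable in polynomial time [11]. For Step 2, start with $I=E\setminus F$, scan the edges once, and delete each edge whose removal preserves $k$-connectivity.

**Lemma 3** *Every $k$-cover $J$ contains a $(k-1)$-cover of cost at most $\left(1-\frac1{2k-1}\right)c(J)$.*

**Proof:** Let each star select $k$ of its edges in $J$. Two edges *conflict* if some star selects both. An edge has at most $2(k-1)$ conflicts, so $J$ can be colored greedily with $2k-1$ colors so that conflicting edges get different colors. Delete the costliest color class. Each star loses at most one selected edge. $\square$

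The next lemma is the main step. It holds for arbitrary nonnegative costs.

**Lemma 4** *The set $I$ of Step 2 satisfies $c(I)\le\left(1-\frac1n\right)W$.*

**Proof:** Let $H=(V,F\cup I)$. For each $e\in I$ the graph $H-e$ is not $k$-connected, so we can fix a partition $A_e,S_e,B_e$ for it as in Theorem 2(i). Since $H$ is $k$-connected, $e$ goes from $A_e$ to $B_e$, and it is the only edge of $H$ that does so. Also $|A_e|+|B_e|\ge n-k+1$.

For a star $D$ containing $e$, let the *far side* $R(e,D)$ be whichever of $A_e,B_e$ does not contain the center of $D$. We claim that every star $D$ satisfies
$$\sum_{e\in I\cap D}|R(e,D)|\le n-k. \tag{1}$$

By symmetry, assume that $D$ consists of the edges leaving a node $a$, and that $a\in A_e$ and $R(e,D)=B_e$ for all $e\in I\cap D$. (In a directed graph, reverse all edges if necessary. In an undirected graph, rename the sides.) Let $U$ consist of $a$ and the other ends of $k-1$ edges of $F\cap D$. No edge of $F$ goes from $A_e$ to $B_e$, so each of these sets $B_e$ lies in $V\setminus U$, which has $n-k$ nodes. It remains to show that they are pairwise disjoint.

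Fix $z\in V\setminus U$ and a fan from $U$ to $z$ in $H$. Suppose that $z\in B_e$, where $e\in I\cap D$. One of the $k$ paths avoids $S_e$. This path starts in $A_e$ and ends in $B_e$, so it uses $e$. But only one path of the fan contains $a$, namely the one starting at $a$, and so $e$ is the first edge of that path. Thus at most one $e\in I\cap D$ has $z\in B_e$, and (1) follows.

The two far sides of an edge $e$ are $A_e$ and $B_e$. Hence
$$(n-k+1)\,c(I)\le\sum_{e\in I}\big(|A_e|+|B_e|\big)c(e)=\sum_D\sum_{e\in I\cap D}|R(e,D)|\,c(e)\le(n-k)\,W .$$
Finally, $\frac{n-k}{n-k+1}\le1-\frac1n$. $\square$

The β-metric assumption enters only in the next lemma.

**Lemma 5** *With $\beta$ and $\lambda$ as in Theorem 1, every $k$-cover $J$ satisfies $\left(1-\frac1n\right)W\le\frac{2\lambda}{k}\,c(J)$.*

**Proof:** Suppose first that $G$ is undirected. Let $e,f$ be distinct edges of a star $D$, and let $g$ be the third edge of their triangle. Then
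$$c(e)\le\beta c(f)+\beta c(g)\le\beta c(f)+\beta^2\big(c(f)+c(e)\big),$$
so $c(e)\le\lambda c(f)$. As $\lambda\ge1$, this holds for $e=f$ too. Therefore $k\,\mu(D)\le\lambda\,c(J\cap D)$, and summing over the stars gives $kW\le2\lambda\,c(J)$.

Now suppose that $G$ is directed. Let $xy$ be a costliest edge, of cost $M$. Any edges $e,f$ in a common star satisfy
$$c(e)\le\beta\big(c(f)+M\big). \tag{2}$$
For $e\ne f$ this follows from the β-metric inequality, and for $e=f$ from $\beta\ge\frac12$.

Take any edge $uv\ne yx$. At least one of $xv$ and $uy$ is not a loop; call this edge $g$. It shares a star with $xy$ and a star with $uv$. Applying (2) twice gives
$$M\le\beta\big(c(g)+M\big)\le\beta^2c(uv)+(\beta+\beta^2)M,$$
that is, $M\le\lambda\,c(uv)$. The cover $J$ has at least $kn-1\ge k(n-1)$ edges other than $yx$. Since $W\le2nM$, we get
$$\Big(1-\frac1n\Big)W\le2(n-1)M\le\frac{2\lambda}{k}\,c(J). \qquad\square$$

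The edge set of an optimal solution is a $k$-cover. Lemma 3 therefore bounds $c(F)$, and Lemmas 4 and 5 bound $c(I)$:
$$c(F)+c(I)\le\Big(1-\frac1{2k-1}\Big)\mathsf{opt}+\frac{2\lambda}{k}\,\mathsf{opt}.$$
This proves Theorem 1. $\square$
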